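# How Far Can the Estimated Mean of the Global Minimum Variance Portfolio Be Improved under Normality?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The expected excess return of the global minimum variance portfolio is usually estimated by plugging in sample moments. We study this estimator under squared error loss, for $n+1$ independent, identically distributed normal return vectors on $d<n$ assets with unknown mean and covariance matrix. For $n\ge5$, it is admissible if and only if $d\le2$. For $d\ge6$, we give an explicit estimator with smaller risk at every parameter value. If $d/n\to c\in(0,1)$, this estimator can be tuned to remove an asymptotic fraction $\pi c/(2\pi-2)\approx0.733c$ of the risk, uniformly along short paths through any sequence of markets specified in advance. Along the same paths, no estimator uniformly removes more than the fraction $c$, and an estimator that is nowhere worse than the usual one removes strictly less.

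*Key words:* admissibility, ancillarity paradox, general asymptotics, minimum variance portfolio, risk lower bound

## 1. Introduction

Estimation error is a central difficulty of portfolio analysis, especially when the number $d$ of assets is comparable to the sample size $n+1$. Glombek (2014) examines the plug-in estimators for the global minimum variance portfolio (MP) under normality and the $(n,d)$-asymptotics $d/n\to c\in(0,1)$. The estimated variance and Sharpe ratio both need a correction. The estimated mean $\hat\mu_{\rm MP}$ seems to need none, since it is exactly unbiased. Its standardized asymptotic variance, however, rises from $1$ to $1/(1-c)$. We ask how much of this increase can be removed without raising the risk at any parameter value.

The distribution of $\hat\mu_{\rm MP}$ is well understood (Kan & Smith (2008), Frahm (2010), Bodnar *et al.* (2019, 2024)). Dominating estimators are known for the *weights* of the MP (Frahm & Memmel (2010)). There the loss aggregates over $d-1$ coordinates, as in James & Stein (1961), whereas the mean is a single number.

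The closest earlier work is the ancillarity paradox of Brown (1990). He shows that the least squares intercept is inadmissible if there are at least two normal regressors *with known mean*. The estimator $\hat\mu_{\rm MP}$ is such an intercept, with return differences as regressors (Kempf & Memmel (2006), Frahm (2010)). But knowing their mean amounts to knowing all differences between expected asset returns. To our knowledge, admissibility has not been decided without this knowledge.

This paper gives three results for the normal model with all parameters unknown. First, for $n>d$ and $n\ge5$, inadmissibility begins exactly at three assets. Second, for $6\le d<n$, an explicit estimator dominates $\hat\mu_{\rm MP}$. It uses two benchmark portfolios and two target returns, and its gain persists under the $(n,d)$-asymptotics when these are well chosen. It adapts the truncation that Stein (1964) used for a normal variance. Third, we prove lower bounds. Together, these results place the largest fraction of risk that a dominating estimator can remove, in the local sense of section 3.4, between $0.733c$ and a number strictly below $c$. We do not determine its exact value.

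Section 2 fixes the notation and collects distributional facts. Section 3 contains the main results, section 4 gives examples, and section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Definitions and assumptions

Let $R\sim N_d(\mu,\Sigma)$ be the vector of excess returns, and put $\theta=(\mu,\Sigma)$. A portfolio is a vector $w$ with $w^t\mathbb 1=1$. We write
$$w_{\rm MP}=\frac{\Sigma^{-1}\mathbb 1}{\mathbb 1^t\Sigma^{-1}\mathbb 1},\qquad \mu_{\rm MP}=w_{\rm MP}^t\mu,\qquad \sigma^2=\frac1{\mathbb 1^t\Sigma^{-1}\mathbb 1},$$
$$s=(\mu-\mu_{\rm MP}\mathbb 1)^t\Sigma^{-1}(\mu-\mu_{\rm MP}\mathbb 1),\qquad \omega=\sigma\sqrt{1+s}.$$
Here $s$ is the slope parameter of the efficient frontier. Inserting the sample mean and the unbiased sample covariance matrix gives $\hat\mu_{\rm MP}$ and $\hat\sigma^2$.

**Assumptions.**

(1) $R_1,\dots,R_{n+1}$ are independent copies of $R$, and $n>d$. Both $\mu\in\mathbb R^d$ and the positive definite matrix $\Sigma$ are unknown.

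(2) $n,d\to\infty$ and $d/n\to c\in(0,1)$.

Under assumption 2, the parameter may vary arbitrarily with $n$. In particular, $s$ need not be bounded.

The risk ratio of an estimator $\delta$ is
$${\rm RR}(\delta,\theta)=\frac{\mathbb E_\theta(\delta-\mu_{\rm MP})^2}{\mathbb E_\theta(\hat\mu_{\rm MP}-\mu_{\rm MP})^2}.$$
We call $\delta$ *safe* if ${\rm RR}(\delta,\theta)\le1$ for all $\theta$. The estimator $\hat\mu_{\rm MP}$ is *admissible* if no safe estimator has a ratio below one anywhere.

Throughout, $N=n+1$, $m=n-d+2$ and $z^+=\max(z,0)$. For a portfolio $w$ and a target return $\tau\in\mathbb R$, we define the statistics
$$L(w,\tau)=\sum_{i=1}^N(w^tR_i-\tau)^2,\qquad Q(\tau)=\min_{w^t\mathbb 1=1}L(w,\tau),\qquad S=n\hat\sigma^2.$$

### 2.2. Basic facts

Let $d\ge2$, and fix $w$ and $\tau$. Let $\Delta$ be a $(d-1)\times d$ matrix of full rank with $\Delta\mathbb 1=0$, and put $\nu=\Delta\mu$ and $\Omega=\Delta\Sigma\Delta^t$. Let $Y\in\mathbb R^N$ have entries $w^tR_i-\tau$. Let $V$ have rows $(\Delta R_i)^t$ and columns $V_1,\dots,V_{d-1}$.

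Denote by $P$ the projector onto the orthogonal complement of these columns. Its rank is $m$. With $\iota=(1,\dots,1)^t\in\mathbb R^N$, set
$$\alpha=\mu_{\rm MP}-\tau,\quad \hat\alpha=\hat\mu_{\rm MP}-\tau,\quad q=\iota^tP\iota,\quad T=\sqrt q\,\hat\alpha,\quad U=L-Q.$$
The first proposition is known (Frahm (2010), Kan & Smith (2008)).

**Proposition 1.** *Under assumption 1:*

*(a) $Y=\alpha\iota+V\beta+\sigma\varepsilon$, where $\varepsilon\sim N_N(0,I)$ is independent of $V$. The map $\theta\mapsto(\alpha,\beta,\sigma,\nu,\Omega)$ is a reparametrization, and $s=\nu^t\Omega^{-1}\nu$.*

*(b) $\hat\alpha=\iota^tPY/q$ and $Q=Y^tPY=T^2+S$. Given $V$, the variables $T,S,U$ are independent, with $T\sim N(\sqrt q\,\alpha,\sigma^2)$ and $S\sim\sigma^2\chi^2_{m-1}$.*

*(c) $N/q$ is distributed as $1+\chi^2_{d-1}(Ns)/\chi^2_m$, with independent numerator and denominator. Hence*
$$\mathbb E(\hat\mu_{\rm MP}-\mu_{\rm MP})^2=\sigma^2\,\mathbb E\frac1q=\frac{\sigma^2}{n-d}\Big(s+\frac{n-1}{n+1}\Big).\tag{1}$$

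*Proof.* Since $\Delta\Sigma w_{\rm MP}=0$, the return $w_{\rm MP}^tR$ is independent of $\Delta R$. Also $w-w_{\rm MP}=\Delta^t\beta$ for some $\beta$, and $\Sigma^{-1}(\mu-\mu_{\rm MP}\mathbb 1)=\Delta^t\Omega^{-1}\nu$. This gives (a).

As the portfolio varies, $Y$ varies by an arbitrary element of the column space of $V$. So the regression of $Y$ on $(\iota,V)$ has intercept $\hat\alpha$ and residual sum of squares $S$, while the regression on $V$ alone has residual sum of squares $Q$. This gives (b).

Finally, $n(N/q-1)$ is Hotelling's statistic of the rows of $V$, which gives (c). □

Next, we describe the portfolio $w(\tau)$ that minimizes $\mathbb E(w^tR-\tau)^2$. The description is a form of the decomposition of Hansen & Richard (1987). Put
$$x=\sqrt{1+s}-\frac{(\mu-\mu_{\rm MP}\mathbb 1)^t\Sigma^{-1}R}{\sqrt{1+s}},\qquad y=\frac{w_{\rm MP}^tR-\mu_{\rm MP}}{\sigma}.\tag{2}$$
For $t\in\mathbb R$, let $\theta_t$ be the parameter of the normal vector $R+t\sigma x\mathbb 1$.

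**Proposition 2.** *The variables $x$ and $y$ are independent and normal, with $\mathbb Ex^2=\mathbb Ey^2=1$, $\mathbb Ey=0$ and $\mathbb E(x\Delta R)=\mathbb E(y\Delta R)=0$. Moreover,*
$$w(\tau)^tR-\tau=\sigma\Big(y+\frac{\mu_{\rm MP}-\tau}{\omega}\,x\Big).\tag{3}$$
*Passing from $\theta$ to $\theta_t$ adds $t\omega$ to $\mu_{\rm MP}$ and leaves $\sigma$, $s$ and every $w(\tau)$ unchanged.*

*Proof.* The variable $x-\sqrt{1+s}$ is linear in $\Delta R$, and the moments follow by direct calculation. The portfolio $w(\tau)$ is characterized by $\mathbb E\{(w^tR-\tau)\Delta R\}=0$. The right side of (3) has the form $w^tR-\tau$ and satisfies this equation. Adding $t\sigma x\mathbb 1$ to $R$ preserves the equation, the vector $\Delta R$ and the regression error, and it raises the intercept by $t\omega$. □

The projector $P$ does not depend on the choice of $\Delta$. In proofs, we may therefore assume that $\Omega=I$ and rotate the coordinates of $\Delta R$ as we wish.

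We also need a standard fact (Muirhead (1982), section 3.3). Project two orthonormal vectors of $\mathbb R^{m+k}$, where $m,k\ge2$, onto a uniformly distributed $m$-dimensional subspace. The Gram matrix $B$ of the projections satisfies
$$B\overset{\rm d}=(A_1+A_2)^{-1/2}A_1(A_1+A_2)^{-1/2},\tag{4}$$
where $A_1$ and $A_2$ are independent standard $2\times2$ Wishart matrices with $m$ and $k$ degrees of freedom. Its density is proportional to $(\det B)^{(m-3)/2}\det(I-B)^{(k-3)/2}$ on $0\prec B\prec I$.

The next proposition replaces knowledge of $\nu$ in our argument.

**Proposition 3.** *Let assumption 1 hold and $d\ge6$. Put $\gamma=\iota^tPY/Q$ and $v=q-\gamma^2Q$. There are a $\sigma$-field $\mathcal F$ and a random variable $\lambda\in(0,1]$ such that $L,\gamma,v,\lambda$ are $\mathcal F$-measurable and, given $\mathcal F$,*
$$\frac{Q}{\lambda L}\sim{\rm Beta}\Big(\frac{m+1}2,\frac{d-4}2\Big).$$

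*Proof.* Take $\Omega=I$, with $\beta$ and $\nu$ supported on the first two coordinates. Then $V_3,\dots,V_{d-1}$ are standard normal and independent of $(Y,V_1,V_2)$. Given $(Y,V_1,V_2)$, the range of $P$ is therefore a uniformly distributed subspace of $\{V_1,V_2\}^\perp$.

Let $G_0$ be the Gram matrix of the projections of $\iota$ and $Y$ onto $\{V_1,V_2\}^\perp$. It is almost surely positive definite. The Gram matrix of $P\iota$ and $PY$ is
$$G={\rm diag}(v,0)+Qzz^t,\qquad z=(\gamma,1)^t.$$
By the fact above with $k=d-3$, its conditional density is proportional to $(\det G)^{(m-3)/2}\det(G_0-G)^{(d-6)/2}$.

The change to the coordinates $(v,\gamma,Q)$ has Jacobian $Q$, and $\det G=vQ$. Put $A=G_0-{\rm diag}(v,0)\succ0$ and $Q_*=1/(z^tA^{-1}z)$. Then
$$\det(G_0-G)=(1-Q/Q_*)\det A,$$
and $G\prec G_0$ exactly when $Q<Q_*$. Let $\mathcal F$ be generated by $(Y,V_1,V_2,v,\gamma)$. Given $\mathcal F$, the ratio $Q/Q_*$ has the stated beta law. By the Cauchy–Schwarz inequality, $Q_*\le A_{22}\le L$, so we may take $\lambda=Q_*/L$. □

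Finally, for $\sigma=1$ and conditionally on $V$, we use the identities
$$\mathbb E\{(T-\sqrt q\,\alpha)f\}=\mathbb E\,\partial_Tf,\qquad \mathbb E(Sf)=\mathbb E\{(m-1)f+2S\,\partial_Sf\}\tag{5}$$
for functions $f(T,S,U)$ (Stein (1981), Efron & Morris (1976)). The first holds if $f$ is Lipschitz in $T$ with uniformly bounded derivative. The second holds if $f$ is locally Lipschitz in $S$ and both $f$ and $S\partial_Sf$ are bounded.

## 3. Improving the estimator of the mean

### 3.1. Admissibility

We first determine when any improvement is possible.

**Theorem 4.** *Under assumption 1 and for $n\ge5$, the estimator $\hat\mu_{\rm MP}$ is admissible if and only if $d\le2$. For $d\ge3$, there is an estimator $\delta$ with ${\rm RR}(\delta,\theta)<1$ for all $\theta$.*

*Proof.* See the Appendix. □

The estimator in that proof makes only a tiny correction. With six or more assets, a much larger one is safe.

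### 3.2. An explicit dominating estimator

In the population, no portfolio tracks the target $\tau$ better than $w(\tau)$. The minimal tracking error is estimated by $Q(\tau)/m$, and that of a fixed benchmark $w$ by $L(w,\tau)/N$. If the first estimate exceeds the second, then $Q(\tau)=S+q(\hat\mu_{\rm MP}-\tau)^2$ is probably too large. This suggests moving $\hat\mu_{\rm MP}$ towards $\tau$.

Accordingly, define
$$K(w,\tau)=\frac{S}{Q(\tau)}\left(1-\frac{n-d+6}{n+1}\,\frac{L(w,\tau)}{Q(\tau)}\right)^+.$$
For non-random benchmarks $w_1,w_2$ and targets $\tau_1,\tau_2$, put
$$\tilde\mu=\hat\mu_{\rm MP}-aK(w_1,\tau_1)(\hat\mu_{\rm MP}-\tau_1)^++aK(w_2,\tau_2)(\tau_2-\hat\mu_{\rm MP})^+.\tag{6}$$

**Theorem 5.** *Let assumption 1 hold, $d\ge6$ and $0<a\le2$. For every choice of benchmarks and targets, ${\rm RR}(\tilde\mu,\theta)<1$ for all $\theta$.*

*Proof.* Write $\tilde\mu=\hat\mu_{\rm MP}+g_1+g_2$. Since $g_1g_2\le0$, it suffices to show that
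$$D_j=\mathbb E\{2(\hat\mu_{\rm MP}-\mu_{\rm MP})g_j+g_j^2\}<0,\qquad j=1,2.$$
Replacing $Y$ by $-Y$ turns the second case into the first. So we treat $j=1$, use the notation of section 2.2 for $(w_1,\tau_1)$, and scale $Y$ so that $\sigma=1$. Put
$$W=\frac QL,\qquad r=\frac{T^2}Q,\qquad \psi(W)=a\Big(1-\frac{m+4}{NW}\Big)^+,\qquad \kappa=\frac{r(1-r)}q\,1_{\{T>0\}}.$$
Then $g_1=-q^{-1/2}T^+(1-r)\psi$ and $g_1^2=S\kappa\psi^2$. For a function $f$ of $W$, write $\dot f=W(1-W)f'$. All expectations below are finite, because $\psi$ is Lipschitz and $\mathbb E(1/q)<\infty$.

*Step 1: conditioning on $V$.* For $T>0$,
$$\partial_T\{T(1-r)\psi\}=(1-r)\{(1-2r)\psi+2r\dot\psi\}\ge r(1-r)(2\dot\psi-\psi).$$
Also $S\partial_S\kappa=(2r-1)\kappa\le\kappa$ and $S\partial_S\psi=(1-r)\dot\psi\le\dot\psi$. With $\Psi=\psi-\psi^2/2\ge0$, the identities (5) give
$$D_1\le\mathbb E\big[\kappa\{2\psi+(m+1)\psi^2-4\dot\Psi\}\big].\tag{7}$$

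*Step 2: conditioning on $\mathcal F$.* By proposition 3, $W$ has conditional density
$$p(W)\propto W^{(m-1)/2}(\lambda-W)^{(d-6)/2},\qquad 0<W<\lambda.$$
We have $\kappa=(\gamma^+)^2Qv/(v+\gamma^2Q)^3$ with $Q=LW$. On $\{\gamma>0\}$, it follows that $W\partial_W\log\kappa=1-3r\le1$. Since $\lambda\le1$ and $d\ge6$, the function $F=\kappa W(1-W)p$ satisfies
$$\frac{F'}F\le\frac{m+3}{2W}-\frac{d-4}{2(1-W)}=-\frac{NW-m-3}{2W(1-W)}.$$
Now integrate $\int_0^\lambda F\Psi'$ by parts. The boundary term vanishes at $0$ and is non-negative at $\lambda$. As $\kappa=0$ on $\{\gamma\le0\}$, we obtain
$$4\,\mathbb E(\kappa\dot\Psi)\ge\mathbb E\{\kappa\psi(2-\psi)(NW-m-3)\}.\tag{8}$$

*Step 3: comparison.* Where $\psi>0$, put $z=NW/(m+4)-1>0$. Then $\psi\le2z/(1+z)$, that is, $(2-\psi)z\ge\psi$. Hence
$$(2-\psi)(NW-m-3)=(2-\psi)\{1+(m+4)z\}\ge2+(m+3)\psi.$$
Together with (7) and (8), this gives $D_1\le-2\,\mathbb E(\kappa\psi^2)$.

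Finally, $m+4<N$. So $\kappa\psi^2>0$ near any sample with $(\iota,V,Y)$ of full rank, $V^tY=0$ and $\iota^tY>0$. The sample has a positive density, and therefore $D_1<0$. □

### 3.3. The gain under $(n,d)$-asymptotics

By theorem 5, poor benchmarks do no harm. The next theorem shows that good ones can remove a fixed share of the risk.

**Theorem 6.** *Let assumptions 1 and 2 hold, and fix $a\in(0,2]$. Suppose that*
$$\frac{\mathbb E(w_j^tR-\tau_j)^2}{\mathbb E(w(\tau_j)^tR-\tau_j)^2}=1+o(n^{-1/2}),\qquad j=1,2,\tag{9}$$
*and that $(\mu_{\rm MP}-\tau_1)/\omega\to b_1\in\mathbb R$ and $(\tau_2-\mu_{\rm MP})/\omega\to b_2\in\mathbb R$. Put $k_j=b_j^+/(1+b_j^2)$. Then*
$${\rm RR}(\tilde\mu,\theta)\longrightarrow1-c\big\{a(2-a)(k_1^2+k_2^2)+4a^2k_1k_2\,\mathbb E(X_1^+X_2^+)\big\},\tag{10}$$
*where $(X_1,X_2)$ is standard bivariate normal with correlation $(1-b_1b_2)^2/\{(1+b_1^2)(1+b_2^2)\}$. For $b_1=b_2=1$ and $a=\pi/(\pi-1)$, the limit equals*
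$$1-\frac{\pi}{2(\pi-1)}\,c.$$

*Proof.* See the Appendix. □

### 3.4. Lower bounds

To exclude gains that are confined to a single point, we consider the local ratio
$${\rm RR}_h(\delta,\theta)=\sup_{|t|\le h}{\rm RR}(\delta,\theta_t).$$
Under the $(n,d)$-asymptotics, we let
$$h\to0,\qquad \sqrt n\,h\to\infty.\tag{11}$$
The path $\{\theta_t:|t|\le h\}$ then shrinks, but it moves $\mu_{\rm MP}$ by a growing number of standard errors.

**Theorem 7.** *Let assumption 1 hold and $d\ge2$.*

*(a) Every estimator satisfies $\sup_\theta{\rm RR}(\delta,\theta)\ge1$.*

*(b) For every estimator, every $\theta$ and every $h>0$,*
$${\rm RR}_h(\delta,\theta)\ge\frac{n-d}{n+1+\pi^2/h^2}.$$

*(c) Under assumption 2 and (11), every sequence of safe estimators satisfies, along every sequence of parameters,*
$$\liminf{\rm RR}_h(\delta,\theta)\ge1-c+c\,e^{-8/(1-c)}.$$

*Proof.* See the Appendix. □

Parts (a) and (b) follow from standard Bayes arguments. Part (c) shows that the bound $1-c$ obtained from (b) cannot be reached without a loss elsewhere.

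**Corollary 8.** *Let assumptions 1 and 2 and condition (11) hold. For every sequence of parameters,*
$$1-c+c\,e^{-8/(1-c)}\ \le\ \inf_{\delta}\,\limsup{\rm RR}_h(\delta,\theta)\ \le\ 1-\frac{\pi}{2(\pi-1)}\,c,$$
*where the infimum is over all sequences of safe estimators.*

*Proof.* The left inequality follows from theorem 7(c). For the right one, use the given sequence to set $\tau_1=\mu_{\rm MP}-\omega$, $\tau_2=\mu_{\rm MP}+\omega$ and $w_j=w(\tau_j)$, and take $a=\pi/(\pi-1)$. The estimator (6) is safe by theorem 5. By proposition 2, theorem 6 applies with $b_1=b_2=1$ along every sequence $\theta_t$ with $|t|\le h$. The convergence is therefore uniform in $t$. □

## 4. Examples

We illustrate the results with the equicorrelation model of Glombek (2014),
$$\Sigma=\sigma_0^2\{(1-\rho)I+\rho\mathbb 1\mathbb 1^t\},\qquad 0<\rho<1.$$

First, let all assets have the same expected return. Then $s=0$ and $w(\tau)=\mathbb 1/d$ for every $\tau$, so equally weighted benchmarks satisfy (9) for all targets. Take $a=\pi/(\pi-1)$ and targets one standard deviation $\sigma$ below and above $\mu_{\rm MP}$. At the ratio $c=233/383$ of Glombek's empirical study, the limit in theorem 6 is a saving of $44.6\%$. By theorem 7(b), no estimator has a limiting local saving above $c\approx60.8\%$. The targets need not be accurate: if both distances are doubled, or both are halved, (10) still gives a saving of about $0.61c$.

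Second, let $d$ be even. Give half of the assets the mean $\mu_0+\sigma_0$ and the other half the mean $\mu_0-\sigma_0$, where $\mu_0\neq0$. Then $\mu_{\rm MP}=\mu_0$, $\sigma^2\to\rho\sigma_0^2$ and $s=d/(1-\rho)$. Proposition 1 yields
$$\hat\mu_{\rm MP}-\mu_0\Longrightarrow N\Big(0,\frac{c\rho\sigma_0^2}{(1-c)(1-\rho)}\Big).$$
This market satisfies all assumptions of Glombek (2014), so the consistency asserted in theorem 7 of that paper needs a further condition on $s$. Our results do not use that assertion, and they cover this market.

## 5. Conclusion

For normal returns with $n>d$ and $n\ge5$, the usual estimator of the mean of the MP is inadmissible as soon as there are three assets. No knowledge of the expected returns is required. In high dimension, a dominating estimator can remove about $73\%$ of the risk inflation $c/(1-c)$ along short paths through any prescribed sequence of markets, but it cannot remove all of it. The gain cannot be uniform over all markets. The exact constant in corollary 8 remains open.

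## Appendix A: Proofs

### A1. Proof of theorem 4

We first show that $J=U/L$ is rarely small, uniformly in the parameter. What matters is that the exponent below exceeds $1/2$. In this subsection, $C$ denotes constants that depend only on $n$ and $d$.

**Lemma 9.** *Let assumption 1 hold and $d\ge3$. For all $\theta$ and all $\eta\in(0,1)$,*
$$\mathbb E\Big(\frac SL1_{\{J\le\eta\}}\Big)\le C\eta^{23/44}\,\mathbb E\frac SL.$$

*Proof.* Take $\sigma=1$ and $\Omega=I$, with $\beta$ supported on the first coordinate. A tilde denotes projection onto $V_1^\perp$. Let $J_1$ be the squared cosine between $Y$ and $V_1$, and $J_2$ that between $\tilde Y$ and $\tilde V_2$. Then
$$J\ge J_1+(1-J_1)J_2\ge\max(J_1,J_2).$$

*The variable $J_2$.* Given $V_1$, the quantities $Y^tV_1$, $\tilde Y$ and $\tilde V_2$ are independent. The density of $(\tilde Y,\tilde V_2)$ relative to the standard normal law is proportional to $\exp\{\tilde\iota^t(\alpha\tilde Y+\nu_2\tilde V_2)\}$. Average it over orthogonal transformations of $V_1^\perp$ and over the sign of $\tilde V_2$. This shows that the likelihood ratio of $(\|\tilde Y\|,\|\tilde V_2\|,J_2)$ is proportional to
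$$H(A+B\sqrt{J_2})+H(A-B\sqrt{J_2}),$$
where
$$A=\alpha^2\|\tilde Y\|^2+\nu_2^2\|\tilde V_2\|^2,\qquad B=2\alpha\nu_2\|\tilde Y\|\|\tilde V_2\|,\qquad H(\|z\|^2)=\int e^{\tilde\iota^tOz}\,dO.$$
The function $H$ is a power series with non-negative coefficients, so it is convex on $[0,\infty)$. The likelihood ratio is therefore non-decreasing in $J_2$. Under the standard normal law, $J_2\sim{\rm Beta}(1/2,(N-2)/2)$ independently of the norms. Hence
$$\mathbb P\big(J_2\le\eta\mid V_1,Y^tV_1,\|\tilde Y\|\big)\le C\eta^{1/2}.\tag{12}$$
Both $L$ and $J_1$ are functions of the conditioning variables.

*The variable $J_1$.* Every normal variable $X$ with $\mathbb EX^2=1$ satisfies
$$\mathbb P(|X|\le z)\le Cz,\qquad z>0.\tag{13}$$
Indeed, either its standard deviation is at least $1/2$ or its mean has modulus at least $\sqrt3/2$. In both cases, its density on $[-1/2,1/2]$ is bounded by an absolute constant.

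As $J_1$ is scale invariant, normalize the entries of $Y$ and $V_1$ to unit second moment for this step. Put $\Pi=Y^tV_1$. By (13), $\mathbb E\Pi^2\ge\mathbb E(Y_1V_{11})^2\ge1/C$. By Carbery & Wright (2001), a non-zero polynomial of degree at most two in normal variables satisfies $\mathbb P\{|\Pi|\le z(\mathbb E\Pi^2)^{1/2}\}\le C\sqrt z$. With Markov's inequality, this gives
$$\mathbb P(J_1\le\eta)\le\mathbb P(|\Pi|\le\eta^{1/3})+\mathbb P(\|Y\|\|V_1\|\ge\eta^{-1/6})\le C\eta^{1/6}.\tag{14}$$

*Combination.* Return to the scale $\sigma=1$, and put $M=\mathbb EY_1^2$. By (13), $\mathbb P(L\le Mz^2)\le(Cz)^N$. Since $N\ge5$, it follows that $\mathbb EL^{-2}\le CM^{-2}$. Using Hölder's inequality twice, together with (12) and (14), we get
$$\begin{aligned}\mathbb E\Big(\frac SL1_{\{J\le\eta\}}\Big)&\le C\big\{\eta^{1/2}\,\mathbb E(L^{-11/10}1_{\{J_1\le\eta\}})\big\}^{10/11}\\&\le C\big\{\eta^{1/2}(\mathbb EL^{-2})^{11/20}\eta^{3/40}\big\}^{10/11}\le\frac{C\eta^{23/44}}M.\end{aligned}$$
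On the other hand, $\mathbb E(S/L)\ge(\mathbb E\sqrt S)^2/\mathbb EL\ge1/(CM)$. □

*Proof of theorem 4 for $d\ge3$.* Fix any $w$ and $\tau$. Let $\delta=\hat\mu_{\rm MP}+g$, where
$$g=-\epsilon\,\frac qN\,\frac SL\,\phi(J)\,\hat\alpha,\qquad \phi(J)=\max(J,\eta)^{-0.51}.$$
By scaling, we may take $\sigma=1$. We have
$$L\,\partial_T\frac{T\phi}L=\phi-\frac{2T^2}L(\phi+J\phi').$$
This is at least $0.02$ on $\{J>\eta\}$ and at least $-\eta^{-0.51}$ on $\{J<\eta\}$. By (5) and lemma 9,
$$N\,\mathbb E\{(\hat\alpha-\alpha)g\}\le-\epsilon\big(0.02-C\eta^{23/44-0.51}\big)\,\mathbb E\frac SL.$$
Since $23/44>0.51$, we can fix $\eta$ so that the bracket is at least $0.01$. Further, $q\le N$, $T^2\le L$ and (5) give
$$N\,\mathbb Eg^2\le\epsilon^2\eta^{-1.02}\,\mathbb E\frac{S^2}L\le\epsilon^2\eta^{-1.02}(m+1)\,\mathbb E\frac SL.$$
So $\epsilon=0.01\,\eta^{1.02}/(m+1)$ makes the risk difference negative. Neither $\eta$ nor $\epsilon$ depends on $\theta$. □

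*Proof of theorem 4 for $d\le2$.* For $d=1$, the estimator is the sample mean, which is admissible. For $d=2$, we use the method of Blyth (1951), as in the two-dimensional argument of James & Stein (1961).

Let $\hat\mu_{\rm MP}+g$ be safe. Consider the submodel $\sigma=1$, $\nu=0$, $\Omega=1$, with parameter $\vartheta=(\alpha,\beta)\in\mathbb R^2$ and sample density $p_\vartheta$. Let $e$ be the first column of $\{(\iota,V)^t(\iota,V)\}^{-1}$, that is,
$$e=\big(1/N+\bar V^2/A,\ -\bar V/A\big)^t,\qquad A=\|V-\bar V\iota\|^2\sim\chi^2_n.$$
Then $(\hat\alpha-\alpha)p_\vartheta=e^t\nabla_\vartheta p_\vartheta$, and $\mathbb E\|e\|^2<\infty$ because $n\ge5$.

Safety implies that $\mathbb E_\vartheta g^2$ is bounded and at most $-2\mathbb E_\vartheta\{(\hat\alpha-\alpha)g\}$. For a smooth, compactly supported $f$, integration by parts gives
$$\int f^2\,\mathbb E_\vartheta g^2\,d\vartheta\le4\int f\,\mathbb E_\vartheta(g\,e^t\nabla f)\,d\vartheta.$$
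By the Cauchy–Schwarz inequality, the left side is at most $16\,\mathbb E\|e\|^2\int\|\nabla f\|^2$. In the plane, logarithmic cut-offs equal one on the unit disc and make $\int\|\nabla f\|^2$ arbitrarily small. Hence $\mathbb E_\vartheta g^2=0$ for some $\vartheta$, and so $g=0$ almost everywhere. □

### A2. Proof of theorem 6

*Proof.* Take $\Omega=I$ and $\nu=(\sqrt s,0,\dots,0)^t$. Let $X$ be the $N\times2$ matrix of the sample values of $(x,y)$ from (2). Put $\bar G=X^tX$ and $G=X^tPX$, and let $G_0$ be the Gram matrix of $X$ after projection onto $V_1^\perp$. The first column of $PX$ is $\sqrt{1+s}\,P\iota$, so
$$(\hat\mu_{\rm MP}-\mu_{\rm MP})/\omega=G_{12}/G_{11}.$$

The variables $x$, $y$ and the entries of $V_1/\sqrt{1+s}$ are normal with unit second moment. Their moments are thus bounded uniformly in $s$. By proposition 2 and Lyapunov's theorem,
$$\bar G/N=I+O_P(N^{-1/2}),\qquad \bar G-G_0=O_P(1),\qquad \bar G_{12}/\sqrt N\Longrightarrow X_0\sim N(0,1).$$

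The columns $V_2,\dots,V_{d-1}$ are standard normal and independent of $(X,V_1)$. Hence $G=G_0^{1/2}BG_0^{1/2}$, where $B$ is independent of $(X,V_1)$ and has the law (4) with $k=d-2$. The central limit theorem for $A_1,A_2$ and the delta method give
$$Z_n:=\sqrt{m/c}\,(NB/m-I)\Longrightarrow Z.$$
Here $Z$ is symmetric and independent of $X_0$, with independent entries $Z_{11},Z_{22}\sim N(0,2)$ and $Z_{12}\sim N(0,1)$. Consequently,
$$G/m=\bar G/N+\sqrt{c/m}\,Z_n+o_P(n^{-1/2}).\tag{15}$$

Put $z_j=((\mu_{\rm MP}-\tau_j)/\omega,\,1)^t$. By (3), $Q(\tau_j)=\sigma^2z_j^tGz_j$. The variable $(w_j-w(\tau_j))^tR/\sigma$ is normal and orthogonal in $L^2$ to $x$ and $y$. By (9), its second moment is $o(n^{-1/2})$. Therefore
$$L(w_j,\tau_j)=\sigma^2\{z_j^t\bar Gz_j+o_P(\sqrt n)\}.$$
Since $S/Q(\tau_j)\to1/(1+b_j^2)$ in probability, (15) yields
$$\sqrt m\,\frac{\tilde\mu-\mu_{\rm MP}}\omega\Longrightarrow\sqrt{1-c}\,X_0+\sqrt c\,\big(Z_{12}-\sqrt2\,ak_1X_1^++\sqrt2\,ak_2X_2^+\big),\tag{16}$$
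where $X_j=u_j^tZu_j/\sqrt2$ and $u_j=\lim z_j/\|z_j\|$.

The $X_j$ are standard normal with correlation $(u_1^tu_2)^2$, which is the stated value. Also
$$\sqrt2\,\mathbb E(Z_{12}X_1^+)=\frac{b_1}{1+b_1^2},\qquad \sqrt2\,\mathbb E(Z_{12}X_2^+)=-\frac{b_2}{1+b_2^2}.$$
So the second moment of the limit in (16) is the right side of (10). By (1), the risk of $\hat\mu_{\rm MP}$ is $(1+o(1))\omega^2/m$.

It remains to show that second moments converge in (16). By proposition 1, every fixed moment of $\sqrt m(\hat\mu_{\rm MP}-\mu_{\rm MP})/\omega$ and of $S/(q\omega^2)$ is eventually bounded. In the notation of the proof of theorem 5, $|g_j|\le\frac12\sqrt{S/q}\,\psi_j$. By proposition 3,
$$\psi_j\le\frac{2(NB_j-m-4)^+}{m+4},\qquad B_j\sim{\rm Beta}\Big(\frac{m+1}2,\frac{d-4}2\Big).$$
Hence every fixed moment of $\sqrt m\,\psi_j$ is bounded. The left side of (16) thus has eventually bounded fourth moments, which proves (10).

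For $b_1=b_2=1$, the $X_j$ are independent. The braces in (10) then equal $a-a^2(\pi-1)/(2\pi)$, which is $\pi/(2\pi-2)$ at $a=\pi/(\pi-1)$. □

### A3. Proof of theorem 7

*Proof.* (a) Fix $\sigma,\nu,\Omega$, so that the risk (1) is constant. Give $(\alpha,\beta)$ the prior $N(0,MI)$. As $M\to\infty$, the posterior variance of $\alpha$ increases to $\sigma^2/q$. The Bayes risk therefore increases to (1).

(b) Take $\Omega=I$ and $\nu=(\sqrt s,0,\dots,0)^t$ at $\theta$. Keep $x$ and $y$ as the fixed affine functions of $R$ defined at $\theta$ by (2). Write $\Delta R=(\xi,\zeta^t)^t$ with $\zeta\in\mathbb R^{d-2}$. Then $(\xi,y,\zeta)$ is an invertible affine image of $R$, and $x$ is a function of $\xi$. Under $\theta_t$,
$$\xi\sim N(\sqrt s,1),\qquad y\mid\xi\sim N(tx,1),\qquad \zeta\mid(\xi,y)\sim N(0,I).$$
The Fisher information of the sample for $t$ is $N$.

Give $t$ the density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, whose information is $\pi^2/h^2$. Let $\mathbb P_0$ be the joint law of $t$ and the sample. Let $\hat t$ be the posterior mean, which depends only on the observations of $(\xi,y)$. The van Trees inequality (Gill & Levit (1995)) bounds the Bayes risk by the reciprocal of the sum of the two informations:
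$$\mathcal B:=\mathbb E_0(\hat t-t)^2\ge\frac1{N+\pi^2/h^2}.$$
Put $D=(\delta-\mu_{\rm MP})/\omega$, with $\mu_{\rm MP}$ and $\omega$ taken at $\theta$, and let $E=\sqrt N(D-\hat t)$. The risk (1) is at most $\omega^2/(n-d)$. By proposition 2,
$${\rm RR}_h(\delta,\theta)\ge(n-d)\,\mathbb E_0(D-t)^2=\frac{n-d}N\big(N\mathcal B+\mathbb E_0E^2\big).\tag{17}$$
This proves (b).

(c) We bound $\mathbb E_0E^2$ from below by a constrained risk argument, following Brown & Low (1996) and, for mixtures, Cai & Low (2011). Put
$$A=2\sqrt{c/(1-c)},\qquad \epsilon^2=A/\sqrt N.$$
For $u\in\{\pm(d-2)^{-1/2}\}^{d-2}$, let $\theta_{t,u}$ be the normal law under which $(\xi,y)$ is distributed as under $\theta_t$ and
$$\zeta\mid(\xi,y)\sim N\big(\epsilon(x+y)u,\,I\big).$$
Primes denote the parameters of this law.

Let $\Gamma$ be the second moment matrix, under $\theta_{t,u}$, of the residuals of $(x,y)$ after $L^2$-projection onto the components of $\Delta R$. The residual of $x$ is $\sqrt{1+s}$ times that of the constant $1$, and the latter has second moment $1/(1+s')$. Proposition 1(a) therefore gives
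$$\frac{\mu_{\rm MP}'-\mu_{\rm MP}}\omega=\frac{\Gamma_{12}}{\Gamma_{11}},\qquad \frac{\omega'^2}{\omega^2}=\frac{\det\Gamma}{\Gamma_{11}^2}.$$
The variable $\xi$ and the components of $\zeta$ perpendicular to $u$ are orthogonal in $L^2$ to $x$, $y$ and $u^t\zeta$. So only the projection onto $u^t\zeta$ contributes. With $e=(1,1)^t$,
$$\Gamma=\Gamma_t-\frac{\epsilon^2\,\Gamma_tee^t\Gamma_t}{1+\epsilon^2e^t\Gamma_te},\qquad \Gamma_t=\begin{pmatrix}1&t\\t&1+t^2\end{pmatrix}.$$
Uniformly in $u$ and $|t|\le h$, it follows that
$$(\mu_{\rm MP}'-\mu_{\rm MP})/\omega=t-\epsilon^2+o(N^{-1/2}),\qquad \omega'/\omega\to1.$$

Let $\mathbb P_1$ be the joint law when $t$ has the prior above and $u$ is independent and uniform. Safety and (1) imply
$$\limsup N\,\mathbb E_1(D-t+\epsilon^2)^2\le\frac1{1-c}.$$
Given the observations of $(\xi,y)$, the law of the observations of $\zeta$ does not involve $t$. So $\hat t$ is also the posterior mean under $\mathbb P_1$, and
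$$N\,\mathbb E_1(D-t+\epsilon^2)^2=N\mathcal B+\mathbb E_1(E+A)^2.$$
By (11), $\liminf N\mathcal B\ge1$. Hence
$$\limsup\mathbb E_1(E+A)^2\le\frac c{1-c}=\frac{A^2}4.\tag{18}$$

Put $H=\sum_i(x_i+y_i)^2$, and fix $\eta>0$. The event $\mathcal A=\{H\le2N(1+\eta)\}$ has the same probability under both laws, and this probability tends to one. Let $\Lambda=d\mathbb P_1/d\mathbb P_0$. Given the observations of $(\xi,y)$, the conditional second moment of $\Lambda$ under $\mathbb P_0$ is
$$\cosh^{d-2}\Big(\frac{\epsilon^2H}{d-2}\Big)\le\exp\Big(\frac{\epsilon^4H^2}{2(d-2)}\Big).$$
Therefore
$$\limsup\mathbb E_0(\Lambda^21_{\mathcal A})\le\exp\{8(1+\eta)^2/(1-c)\}.$$
By (18), $\liminf|\mathbb E_1(E1_{\mathcal A})|\ge A/2$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_1(E1_{\mathcal A})|^2\le\mathbb E_0E^2\;\mathbb E_0(\Lambda^21_{\mathcal A}).$$
Letting $\eta\downarrow0$, we conclude that
$$\liminf\mathbb E_0E^2\ge\frac c{1-c}\,e^{-8/(1-c)}.$$
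Inserting this into (17) proves (c). □
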